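\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,array}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{Thm}{Theorem}[section]
\newtheorem{Lemma}[Thm]{Lemma}
\newtheorem{Pro}[Thm]{Proposition}
\theoremstyle{definition}
\newtheorem{Def}[Thm]{Definition}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\FDR}{\mathrm{FDR}}
\newcommand{\FDP}{\mathrm{FDP}}

\title{Group Competition Test: A Short Proof of False Discovery Rate Control by Exchanging Runs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When a competition filter is applied to each of $d$ groups of hypotheses, the union of the rejections may have an inflated false discovery rate (FDR). Deng and Fu proved that a correction of order $\log d$ restores control under arbitrary dependence between the groups. We give a short proof of their theorem in its full weighted form. The null losses cut the false discoveries into runs, and the FDR is bounded through the length of one run drawn at random. Exchanging two runs does not move the threshold, so a geometric tail bound and a union bound finish the argument. The proof also turns their correction, a supremum over convex functions, into an explicit sum. If every true null wins with probability $p$ and every group is tested at level $q$, then $\FDR\le q\sum_{k\ge1}\min\{1,dp^k\}$, and this constant is best possible. The same exchange proves FDR control for their consistent filter.
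\end{abstract}

\section{Introduction}

A multiple testing procedure with rejection set $\mathcal{R}$ is commonly judged by its false discovery proportion (FDP) and its false discovery rate \cite{bh},
\[
\FDP=\frac{|\mathcal{H}_0\cap\mathcal{R}|}{1\vee|\mathcal{R}|},\qquad \FDR=\EE[\FDP],
\]
where $\mathcal{H}_0$ is the set of true nulls. Competition procedures, such as the Target-Decoy approach \cite{eg,he} and the knockoff filter \cite{bc}, control the FDR without p-values. Each hypothesis wins or loses against an artificial control, and the losses estimate the number of false wins.

For a single group, control follows from a bound on the mean of one ratio: the number of null wins above the threshold, divided by one plus the number of null losses above it. This bound has been proved by a reverse martingale \cite{bc}, by a leave-one-out argument \cite{bcs}, and by comparison with the first run of null wins \cite{he}. Recent work also relates competition procedures to the Benjamini--Hochberg procedure \cite{df2,lbsr}. For the union of $d$ separate filters, however, adding up the bounds on the means costs a factor $d$. The main theorem of Deng and Fu \cite[Theorems 3.3 and 3.5]{df}, on their group competition (GC) test, reduces this factor to order $\log d$. We know of no earlier proof of that theorem other than theirs.

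The closest ideas to ours are in \cite{he} and \cite{df}. He et al.\ \cite{he} observed that $b$ losses split the null wins into $b+1$ runs of equal expected length. Deng and Fu bound the global FDP by the largest of the $d$ ratios. They then compute the conditional law of the first run in each group, in order to write each ratio as a conditional expectation, and control the maximum through a coupling of the groups. We take the runs and the geometric comparison from these papers. Our change is to work with a single run instead of the ratio, which is an average of runs. A run drawn at random has a geometric tail bound by symmetry alone, and tail bounds pass to $d$ dependent groups by addition. The conditional law, the coupling and the maximum are then no longer needed. Table~\ref{tab} compares the two proofs.

\begin{table}[t]
\centering
\small
\renewcommand{\arraystretch}{1.25}
\caption{The two proofs of the FDR bound for the GC test.}
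\label{tab}
\begin{tabular}{@{}>{\raggedright\arraybackslash}p{0.17\textwidth}>{\raggedright\arraybackslash}p{0.46\textwidth}>{\raggedright\arraybackslash}p{0.29\textwidth}@{}}
\hline
 & \textbf{Deng and Fu \cite{df}} & \textbf{This paper}\\
\hline
\textbf{Within a group} & Count label patterns to find the conditional law of the first run; transfer it to the random threshold; compute its mean & Exchange two runs\\
\textbf{Across groups} & Take the largest ratio; couple conditionally independent copies of the first runs; apply conditional Jensen and a maximal inequality & Draw one run; apply the union bound\\
\textbf{Correction} & Supremum over convex functions & The same number, as an explicit sum\\
\hline
\end{tabular}
\end{table}

We make three contributions. The first and principal one is the short proof, which is contained in Appendices~\ref{app:runs} and~\ref{app:main} and quotes no result beyond Jensen's inequality. The second is a closed form for the correction, with an example showing that its constant is sharp. The third is the observation that the same exchange covers the consistent group competition (CGC) filter of \cite{df}.

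Section~\ref{sec:ct} introduces the runs and the exchange lemma. Section~\ref{sec:gc} treats the GC test, Section~\ref{sec:cgc} treats the CGC filter, and Section~\ref{sec:dis} concludes. The proofs follow the references.

\section{Competition Test: Framework and Runs}
\label{sec:ct}

\subsection{Notation}

Write $[n]=\{1,\dots,n\}$, $\RR_*=[0,\infty)$ and $x_+=x\vee0$. Hypothesis $j\in[m]$ has a score $W_j\in\RR$ and a label $L_j\in\{0,1\}$. We call label $1$ a \emph{win} and label $0$ a \emph{loss}. Scores may be tied. Let $R_+(t)$ and $R_-(t)$ count the wins and the losses with score at least $t$, and let $V_+(t)$ and $V_-(t)$ be the same counts among the true nulls.

A variable $Y$ is \emph{truncated geometric} with parameter $(m,p)$ if it takes values in $\{0,\dots,m\}$ and $\PP\{Y\ge k\}=p^k$ for $k\in[m]$.

\subsection{Competition statistics and the exchange lemma}

\begin{Def}
\label{def:ct}
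The pair $(\mathbf{W},\mathbf{L})$ forms \emph{competition statistics} with symmetry parameter $r>0$ if
\begin{equation}
\label{eq:sym}
\PP\{L_j=1\mid\mathbf{W},\mathbf{L}_{-j}\}=r\,\PP\{L_j=0\mid\mathbf{W},\mathbf{L}_{-j}\}\qquad\text{for every } j\in\mathcal{H}_0 ,
\end{equation}
where $\mathbf{L}_{-j}$ omits the $j$th label. We put $p=r/(1+r)$. The \emph{competition filter} with parameter $q>0$ rejects the wins with score at least
\begin{equation}
\label{eq:T}
T=\min\bigl\{t\in\{W_1,\dots,W_m\}:\ 1+R_-(t)\le q\,(1\vee R_+(t))\bigr\},\qquad \min\emptyset=+\infty .
\end{equation}
\end{Def}

Since $R_+$ is nonincreasing, $T$ is the smallest admissible maximizer of $R_+$, which is the definition used in \cite{df}.

List the true nulls with score at least $T$ in decreasing order of score, breaking ties by index. Their labels form a word
\begin{equation}
\label{eq:word}
1^{G_1}\,0\,1^{G_2}\,0\cdots0\,1^{G_K},\qquad K=1+V_-(T),\qquad G_1+\dots+G_K=V_+(T).
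\end{equation}
The $K$ blocks of ones are the \emph{runs}, and they may be empty. For example, $110010$ has runs of lengths $2,0,1,0$, and the empty word has one run of length $0$. The next lemma says that a uniformly chosen run has the same length distribution as the first run.

\begin{Lemma}
\label{lem}
Let $(\mathbf{W},\mathbf{L})$ be competition statistics, and let $Y$ be truncated geometric with parameter $(m,p)$. For every nondecreasing $h:\RR_*\to\RR_*$,
\[
\EE\Bigl[\frac1K\sum_{j=1}^K h(G_j)\Bigr]=\EE[h(G_1)]\le\EE[h(Y)].
\]
\end{Lemma}

The case $h(x)=x$ is the classical single-group bound, in the form given in \cite{he}.

\section{Group Competition Test}
\label{sec:gc}

\subsection{The filter and its FDR bound}

\begin{Def}
The family $\{(\mathbf{W}_i,\mathbf{L}_i)\}_{i=1}^d$ forms \emph{group competition statistics} if each pair $(\mathbf{W}_i,\mathbf{L}_i)$, taken alone, forms competition statistics for $m_i$ hypotheses with some parameter $r_i$. The joint law of the groups is arbitrary. The \emph{GC filter} applies the competition filter with parameter $q_i$ to group $i$ and rejects the union of the $d$ rejection sets.
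\end{Def}

The optimization problem in \cite[Definition 3.1]{df} separates over the groups, so it defines this same filter. We attach an index $i$ to the quantities of group $i$. In particular, $Y_i$ is truncated geometric with parameter $(m_i,p_i)$. Let
\[
\mathcal{F}=\{f:\RR_*\to\RR_*\mid f'>0,\ f''\ge0\}.
\]
Each $f\in\mathcal{F}$ has range $[f(0),\infty)$, so the inverses below exist for every $\lambda>0$. Thus the set $\Lambda(f)$ of \cite{df} is all of $(0,\infty)$. We state the homogeneous case first.

\begin{Thm}[{\cite[Theorem 3.3]{df}}]
\label{thm:hom}
Consider group competition statistics with $m_i=m$ and $r_i=r$ for all $i$. The GC filter has $\FDR\le\alpha$ when every $q_i$ equals
\[
q_{r,d,m,\alpha}=\sup_{f\in\mathcal{F}}\ \sup_{\lambda>0}\ \frac{\lambda\alpha}{f^{-1}\bigl(d\,\EE[f(\lambda Y)]\bigr)},
\]
where
\[
\EE[f(\lambda Y)]=\sum_{k=0}^{m-1}\frac{r^k}{(1+r)^{k+1}}f(\lambda k)+\Bigl(\frac{r}{1+r}\Bigr)^m f(\lambda m).
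\]
\end{Thm}

The idea of the proof is as follows. A group that rejects at level $q$ has at most $q$ runs per rejection. Hence the FDP is at most $q$ times the mean length of a run drawn at random from the rejecting groups. By Lemma~\ref{lem} and the union bound, this run has length at least $k$ with probability at most $dp^k$. The same argument handles unequal groups.

\begin{Thm}[{\cite[Theorem 3.5]{df}}]
\label{thm:het}
For any group competition statistics, any parameters $q_1,\dots,q_d>0$ and any weights $w_1,\dots,w_d>0$, the GC filter satisfies
\[
\FDR\le\max_{i\in[d]}\frac{q_i}{w_i}\cdot\inf_{f\in\mathcal{F}}\ \inf_{\lambda>0}\ \lambda^{-1}f^{-1}\Bigl(\sum_{i=1}^d\EE[f(\lambda w_iY_i)]\Bigr).
\]
\end{Thm}

The proof needs only that $f$ is nonnegative, convex and strictly increasing. It therefore covers the exponential and power functions behind Corollaries 3.4 and 3.6 of \cite{df}.

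\subsection{The exact correction}

Summing the tail bound for the random run gives a correction directly, with no function to optimize. For homogeneous groups, put
\[
C_m=\sum_{k=1}^m\min\{1,dp^k\},\qquad k_0=\lfloor\log_{1/p}d\rfloor,\qquad C_\infty=\lim_{m\to\infty}C_m=k_0+r\,d\,p^{k_0}.
\]

\begin{Pro}
\label{pro:closed}
Suppose that $m_i=m$, $r_i=r$ and $q_i=q$ for all $i$. Then $\FDR\le qC_m$. Moreover, $q_{r,d,m,\alpha}=\alpha/C_m$.
\end{Pro}

For instance, if $r=1$ and $d$ is a power of two, the level $q=\alpha/(1+\log_2d)$ is valid for every $m$. The number $C_m$ is the largest possible expected maximum of $d$ variables distributed as $Y$, a quantity studied by Lai and Robbins \cite{lr}. Deng and Fu \cite[Proposition 2]{df} show that the order $\log d$ is necessary. The constant is necessary too.

\begin{Pro}
\label{pro:sharp}
Fix $r>0$ and $d\ge1$. The supremum of $\FDR/q$, over all $m$, all $q\in(0,1)$ and all group competition statistics with $m_i=m$ and $r_i=r$, equals $C_\infty$.
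\end{Pro}

\section{The Consistent Filter}
\label{sec:cgc}

Group competition statistics have \emph{basic independence} if \eqref{eq:sym} remains true in each group when we also condition on the scores and labels of all other groups.

\begin{Def}
Let $M=\sum_km_k$. A vector $\boldsymbol{t}$ with $t_i\in\{W_{i1},\dots,W_{im_i},+\infty\}$ is \emph{admissible} if
\begin{equation}
\label{eq:adm}
r_i\bigl(1+R^i_-(t_i)\bigr)\le\alpha\,\frac{m_i}{M}\sum_{k=1}^dR^k_+(t_k)\qquad\text{for every $i$ with }R^i_+(t_i)>0 .
\end{equation}
The \emph{CGC filter} takes the componentwise least admissible vector $\mathbf{T}$ and rejects the wins of group $i$ with score at least $T_i$.
\end{Def}

\begin{Thm}[{\cite[Theorems 4.8 and 4.9]{df}}]
\label{thm:cgc}
A least admissible vector exists. Under basic independence, the CGC filter has $\FDR\le\alpha$.
\end{Thm}

Our proof keeps the allocation of the level among groups from \cite{df} and replaces the martingale step by the exchange of runs. Existence follows from a closure argument like the one for the p-filter \cite{br}.

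\section{Conclusion and Discussion}
\label{sec:dis}

The finite-sample bound for the GC test rests on two facts: a rejecting group has few runs per rejection, and runs can be exchanged without changing the threshold. Deng and Fu ask for sharper bounds under arbitrary dependence. By Proposition~\ref{pro:sharp}, an improvement for homogeneous groups would have to depend on the group size or be nonlinear in $q$. We have not revisited their approximate and asymptotic results, or their correction of the CGC filter under dependence.

Independence between the groups does not remove the need for a correction that grows with $d$. Take $d$ independent groups, each consisting of $m=\lceil1/q\rceil$ true nulls. A group in which every null wins makes rejections, so the GC filter has $\FDR\ge1-(1-p^m)^d$, which tends to $1$ as $d\to\infty$. The bound in \cite[Theorem 4.1]{df}, which does not depend on $d$, therefore needs an additional hypothesis. None of the results above relies on it.

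\begin{thebibliography}{99}

\bibitem{bc} R. F. Barber and E. J. Cand\`es. Controlling the false discovery rate via knockoffs. \emph{The Annals of Statistics}, 43(5):2055--2085, 2015.

\bibitem{bcs} R. F. Barber, E. J. Cand\`es and R. J. Samworth. Robust inference with knockoffs. \emph{The Annals of Statistics}, 48(3):1409--1431, 2020.

\bibitem{br} R. F. Barber and A. Ramdas. The p-filter: multilayer false discovery rate control for grouped hypotheses. \emph{Journal of the Royal Statistical Society, Series B}, 79(4):1247--1268, 2017.

\bibitem{bh} Y. Benjamini and Y. Hochberg. Controlling the false discovery rate: a practical and powerful approach to multiple testing. \emph{Journal of the Royal Statistical Society, Series B}, 57(1):289--300, 1995.

\bibitem{df} M. Deng and Y. Fu. Group competition test: a p-value-free false discovery rate control framework for grouped hypotheses. arXiv:2512.00901, 2025.

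\bibitem{df2} M. Deng and Y. Fu. The randomized BH procedure: a generalized framework encompassing conformal and competition tests. arXiv:2607.07245, 2026.

\bibitem{eg} J. E. Elias and S. P. Gygi. Target-decoy search strategy for increased confidence in large-scale protein identifications by mass spectrometry. \emph{Nature Methods}, 4(3):207--214, 2007.

\bibitem{he} K. He, Y. Fu, W.-F. Zeng, L. Luo, H. Chi, C. Liu, L.-Y. Qing, R.-X. Sun and S.-M. He. A theoretical foundation of the target-decoy search strategy for false discovery rate control in proteomics. arXiv:1501.00537, 2015.

\bibitem{lr} T. L. Lai and H. Robbins. Maximally dependent random variables. \emph{Proceedings of the National Academy of Sciences}, 73(2):286--288, 1976.

\bibitem{lbsr} J. Lee, R. F. Barber, R. J. Samworth and Z. Ren. Compound p-values for competition-based testing. arXiv:2610.20411, 2026.

\end{thebibliography}

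\appendix

\section{Proof of the Exchange Lemma}
\label{app:runs}

\begin{proof}[Proof of Lemma~\ref{lem}]
Condition on the scores and the non-null labels. By \eqref{eq:sym}, turning one null loss into a win multiplies the probability of a label vector by $r$. The null labels are therefore independent Bernoulli$(p)$ variables, and rearranging them preserves probability.

Fix $j\ge1$. For each label vector with $K\ge j$, exchange the first and the $j$th run in \eqref{eq:word}. This only rearranges labels of hypotheses with score at least $T$. It leaves $R_\pm(t)$ unchanged for all $t\le T$, and so it leaves the minimum $T$ in \eqref{eq:T} unchanged. The exchange is thus a probability-preserving involution of $\{K\ge j\}$ that fixes $K$ and swaps $G_1$ with $G_j$. Hence
\[
\EE\Bigl[\frac{h(G_j)}{K}\,\mathbf{1}\{K\ge j\}\Bigr]=\EE\Bigl[\frac{h(G_1)}{K}\,\mathbf{1}\{K\ge j\}\Bigr],
\]
and summing over $j$ gives the equality in the lemma. Finally, $G_1\le m$, and $G_1\ge k$ requires the first $k$ nulls to win. So $\PP\{G_1\ge k\}\le\PP\{Y\ge k\}$ for all $k$, which gives the inequality.
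\end{proof}

\section{FDR Control of the GC Test}

\subsection{Proofs of Theorems~\ref{thm:hom} and~\ref{thm:het}}
\label{app:main}

\begin{proof}
Let $N_i=R^i_+(T_i)$ be the number of rejections in group $i$, and let $N=\sum_iN_i$. Let $G_{i1},\dots,G_{iK_i}$ be the run lengths of group $i$. If $N_i>0$, then \eqref{eq:T} gives
\[
K_i\le1+R^i_-(T_i)\le q_iN_i .
\]
Given the data, draw a group $I$ with probabilities $N_i/N$, taking $I=1$ if $N=0$. Then draw $J$ uniformly from $[K_I]$, and put $Z=q_IG_{IJ}$. When $N>0$,
\[
\EE[Z\mid\text{data}]=\sum_{i:\,N_i>0}\frac{q_iN_i}{K_i}\cdot\frac{V^i_+(T_i)}{N}\ge\FDP,
\]
and when $N=0$ the FDP is zero. Hence $\FDR\le\EE[Z]$.

Each run of group $i$ is drawn with probability at most $1/K_i$. So for every nondecreasing $h:\RR_*\to\RR_*$, Lemma~\ref{lem}, applied to one group at a time, gives
\begin{equation}
\label{eq:union}
\EE[h(Z)]\le\sum_{i=1}^d\EE\Bigl[\frac1{K_i}\sum_{j=1}^{K_i}h(q_iG_{ij})\Bigr]\le\sum_{i=1}^d\EE[h(q_iY_i)].
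\end{equation}
Put $\rho=\max_iq_i/w_i$ and take $h(x)=f(\lambda x/\rho)$. By Jensen's inequality and \eqref{eq:union},
\[
f(\lambda\,\FDR/\rho)\le\EE[f(\lambda Z/\rho)]\le\sum_{i=1}^d\EE[f(\lambda w_iY_i)].
\]
Applying $f^{-1}$ proves Theorem~\ref{thm:het}. Theorem~\ref{thm:hom} is the case $w_i=1$ and $q_i=q_{r,d,m,\alpha}$, where the double infimum equals $\alpha/q_{r,d,m,\alpha}$.
\end{proof}

\subsection{The closed form and its sharpness}

\begin{proof}[Proof of Proposition~\ref{pro:closed}]
Here $Z/q$ takes values in $\{0,\dots,m\}$. Taking $h(x)=\mathbf{1}\{x\ge qk\}$ in \eqref{eq:union} gives $\PP\{Z\ge qk\}\le\min\{1,dp^k\}$. Summing over $k\in[m]$ gives $\FDR\le\EE[Z]\le qC_m$.

It remains to show that $D=\inf_{f,\lambda}\lambda^{-1}f^{-1}(d\,\EE[f(\lambda Y)])$ equals $C_m$. Let $U$ take values in $\{0,\dots,m\}$ with $\PP\{U\ge k\}=\min\{1,dp^k\}$ for $k\in[m]$, so that $\EE[U]=C_m$. By Jensen's inequality,
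\[
f(\lambda C_m)\le\EE[f(\lambda U)]=f(0)+\sum_{k=1}^m\bigl(f(\lambda k)-f(\lambda(k-1))\bigr)\PP\{U\ge k\}\le d\,\EE[f(\lambda Y)].
\]
Thus $C_m\le D$. Conversely, put $b=\min\{k_0,m\}$, so that $C_m=b+d\,\EE[(Y-b)_+]$. For $s>0$, the function $f(x)=s^{-1}\log(1+e^{s(x-b)})$ lies in $\mathcal{F}$ and satisfies
\[
(x-b)_+\le f(x)\le(x-b)_++s^{-1}\log2 .
\]
The first inequality implies $f^{-1}(y)\le b+y$. Taking $\lambda=1$, we get $D\le C_m+ds^{-1}\log2$. Now let $s\to\infty$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pro:sharp}]
Proposition~\ref{pro:closed} gives the upper bound. For the lower bound we arrange, as in the example of \cite{df}, that exactly one group rejects. Fix integers $a>n>k_0$ and put $q=1/a$. Each group consists of the following $m=a-k_0+n$ hypotheses:
\begin{itemize}
\item $a-k_0-1$ alternatives with score $n+1$ and label $1$;
\item $n$ true nulls with scores $n,n-1,\dots,1$ and independent Bernoulli$(p)$ labels;
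\item one alternative with score $(n+1)B$ and label $B$, where $B$ is Bernoulli$(\theta)$ and independent of the null labels.
\end{itemize}
These are competition statistics. Let $S$ be the number of null wins before the first null loss, with $S=n$ if no null loses. Since $a\ge2$ and $m<2a$, a threshold $t$ satisfies the inequality in \eqref{eq:T} exactly when $R_-(t)=0$ and $R_+(t)\ge a$. So the group makes rejections exactly on the event $A=\{S+B\ge k_0+1\}$, and it then makes $S$ false discoveries. We have
\[
\PP(A)=p^{k_0+1}+\theta\,(p^{k_0}-p^{k_0+1}),\qquad p^{k_0+1}<1/d\le p^{k_0},
\]
so we can choose $\theta\in(0,1]$ with $\PP(A)=1/d$.

Pick one of the $d$ groups uniformly at random. Draw it conditionally on $A$, and draw the others conditionally on the complement of $A$. Every group then has the marginal law described above, and only the chosen group rejects. Therefore $\FDR\ge\EE[S\mid A]/m$. Now $\PP\{S\ge k\mid A\}$ equals $1$ for $k\le k_0$ and $dp^k$ for $k_0<k\le n$, so $\EE[S\mid A]=C_n$. Hence
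\[
\frac{\FDR}{q}\ge\frac{a}{a-k_0+n}\,C_n .
\]
Let $a\to\infty$ and then $n\to\infty$.
\end{proof}

\section{FDR Control of the CGC Filter}

\begin{proof}[Proof of Theorem~\ref{thm:cgc}]
The vector $(+\infty,\dots,+\infty)$ is admissible. The componentwise minimum of two admissible vectors is admissible, because each of its coordinates comes from one of the two and the sum in \eqref{eq:adm} can only increase. There are finitely many candidates, so a least admissible vector $\mathbf{T}$ exists.

Fix $i$, and condition on all scores and on all labels except the null labels of group $i$. By basic independence, these null labels are independent Bernoulli$(p_i)$ variables. Rearranging those with score at least $T_i$ changes no count in \eqref{eq:adm} for any $\boldsymbol{t}\le\mathbf{T}$. So $\mathbf{T}$ is still the only admissible vector with $\boldsymbol{t}\le\mathbf{T}$, and it is still the least one. The proof of Lemma~\ref{lem} used nothing else about the threshold, so it applies to $T_i$. With $K_i=1+V^i_-(T_i)$ and $h(x)=x$, it gives
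\[
\EE\Bigl[\frac{V^i_+(T_i)}{K_i}\Bigr]\le\EE[Y_i]\le\frac{p_i}{1-p_i}=r_i .
\]
Let $N$ be the total number of rejections. If $V^i_+(T_i)>0$, then \eqref{eq:adm} gives $r_iK_i\le\alpha m_iN/M$. Therefore
\[
\FDR=\sum_{i=1}^d\EE\Bigl[\frac{V^i_+(T_i)}{1\vee N}\Bigr]\le\sum_{i=1}^d\frac{\alpha m_i}{Mr_i}\,\EE\Bigl[\frac{V^i_+(T_i)}{K_i}\Bigr]\le\alpha. \qedhere
\]
\end{proof}

\end{document}
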